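# Early Stopping Is Near-Optimal for a Privatized Mean Embedding, and Linear Pruning Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MEPF (Harder et al., 2023) releases a $D$-dimensional mean embedding of $m$ private records with Gaussian noise, then fits a generator to it. Its analysis covers the exact minimizer of the noisy loss. Its authors stop training early in practice, and suggest pruning the features as a possible improvement. We determine how far each remedy can go. We take a finite data domain, a generator that can represent any distribution on it, and a noise multiplier $\sigma\ge1$. The benchmark is the minimax squared MMD over all ways of post-processing the original release.

Exact minimization can miss this benchmark by a factor of order $\sqrt D$. We show that after the best linear compression of the features, the worst-case factor for the worst exact minimizer is $D^{1/3}$, up to logarithms. In our example every linear compression leaves constant error, although error $\tilde O(\sigma/m)$ is achievable. In contrast, multiplicative-weights training from a data-independent initialization, stopped after $\lceil m^2/4\sigma^2\rceil$ steps, is within a factor $O(\log^{5/2}(2m))$ of the benchmark for every bounded feature map in every dimension. The initialization matters: in the same example, no stopping time helps from a uniform start.

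## 1 INTRODUCTION

A simple way to generate private synthetic data is to add noise once to the average feature vector of the data, and then train a generator to match the result. Harder et al. (2023) showed that this works well for images when the features are the activations of a network trained on public data. They proved that if the generator can fit the data exactly, any minimizer of the noisy loss has squared maximum mean discrepancy (MMD) $O_p(\sigma^2D/m^2)$.

The minimizer is not what they use. In their high-privacy experiments, samples get worse as training continues. In one CIFAR-10 setting the FID is 56.5 at the selected checkpoint and 198.6 at the end. They attribute this to overfitting the fixed noise, and spend some privacy budget on choosing a checkpoint. They also suggest that pruning the features could improve quality, as the factor $D$ in their bound would lead one to expect.

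This leaves two questions. How much of the information in the release does exact minimization waste? And can pruning or early stopping recover it?

We answer both for the MMD, with a generator that can represent any distribution on a finite domain and with $\sigma\ge1$. The table gives the worst case, over feature maps, of the error of each procedure divided by the minimax error of any post-processing of the original release. Factors logarithmic in $m$ and $D$ are omitted.

| Procedure | Worst-case ratio |
|---|---|
| Exact minimization | $D^{1/2}$ (essentially known) |
| Exact minimization after the best linear compression, worst minimizer | $D^{1/3}$ |
| Early-stopped multiplicative weights, multiscale initialization | $1$ |

The second row limits what any linear pruning scheme can achieve. The third row says that, up to logarithms, a single stopping rule obtains all of the improvement that post-processing allows. That rule does not look at the data, so it costs no privacy. Earlier general analyses of early-stopped mirror descent recover the guarantees of the exact minimizer. Ours matches the minimax risk even when the exact minimizer is polynomially worse.

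## 2 BACKGROUND

**Maximum mean discrepancy.** Let $\mathcal X$ be a finite set of possible records, such as all images of a given size. Let $\phi:\mathcal X\to\mathbb R^D$ satisfy $\|\phi(x)\|\le1$. For a distribution $Q$ on $\mathcal X$, write $\mu(Q)=\mathbb E_{x\sim Q}\,\phi(x)$. We identify a dataset $\mathcal D\in\mathcal X^m$ with its empirical distribution, so that
$$\operatorname{MMD}(\mathcal D,Q)=\|\mu(\mathcal D)-\mu(Q)\|.$$
The embeddings of all distributions form the set $K=\operatorname{conv}\phi(\mathcal X)$.

**The private release.** Replacing one record moves $\mu(\mathcal D)$ by at most $2/m$. The Gaussian mechanism therefore publishes
$$y=\mu(\mathcal D)+\tau G,\qquad \tau=\frac{2\sigma}{m},\qquad G\sim\mathcal N(0,I_D),$$
where $\sigma$ is set by the desired privacy level. **We assume $\sigma\ge1$ throughout.** The two-moment version of DP-MEPF has this form after dividing its features, and $\sigma$, by $\sqrt2$.

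**The benchmark.** The least error attainable from this release is
$$R=\inf_{\hat\mu}\ \max_{\mathcal D\in\mathcal X^m}\ \mathbb E\,\|\hat\mu(y)-\mu(\mathcal D)\|^2 .$$
The infimum is over all estimators, which may know $\phi$, $m$ and $\sigma$. Projecting onto $K$ never increases the error, so $R$ is also the best worst-case squared MMD of any generator computed from $y$. Taking $\hat\mu=y$ gives $R\le D\tau^2$, the rate proved by Harder et al.

We write $C$ for absolute constants, and $a\lesssim b$ for $a\le Cb$.

## 3 METHOD

### 3.1 Exact minimization, with or without pruning

Call a matrix $A$ with $D$ columns *admissible* if $\|A(\phi(x)-\phi(x'))\|\le2$ for all $x,x'$. For such a matrix, the release
$$y_A=A\mu(\mathcal D)+\tau G$$
has the same privacy guarantee as $y$. Here $G$ is standard normal in the output space of $A$. This covers deleting features, reweighting them, principal components and random projections, each followed by any rescaling that privacy permits.

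Let $\mathcal M_A$ be the set of distributions $Q$ that minimize $\|y_A-A\mu(Q)\|$. We measure their error with the original features:
$$\mathcal E(A)=\max_{\mathcal D}\ \mathbb E\max_{Q\in\mathcal M_A}\operatorname{MMD}^2(\mathcal D,Q).$$
Like the guarantees of Harder et al., this applies to every minimizer. Their estimator is the case $A=I$.

### 3.2 Early stopping

Starting from a distribution $Q_0$, we apply multiplicative weights to the noisy loss $\frac12\|y-\mu(Q)\|^2$:
$$Q_{k+1}(x)\ \propto\ Q_k(x)\exp\langle y-\mu(Q_k),\phi(x)\rangle. \tag{1}$$
Every iterate is an exponential tilt of $Q_0$ with $D$ parameters. We stop at step
$$n=\lceil\tau^{-2}\rceil=\lceil m^2/4\sigma^2\rceil .$$

One may take $Q_0$ to be the output distribution of a public generator. There is also a choice that depends only on $\phi$. For $j\ge0$, let $\mathcal X_j$ be a smallest subset of $\mathcal X$ such that every $\phi(x)$ is within $2^{1-j}$ of $\phi(\mathcal X_j)$. The *multiscale initialization* is
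$$Q^\circ=\sum_{j\ge0}2^{-j-1}\operatorname{Unif}(\mathcal X_j).$$
If training from $Q^\circ$ is never stopped, $\mu(Q_k)$ converges to the embedding of the exact minimizer (Appendix A.2).

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A. We begin with the unmodified estimator. This first result adapts known facts about least squares, and serves as a baseline.

**Proposition 4.1.**

(a) *For every $\phi$, $\ \mathcal E(I)\le C\sqrt D\,\log(2m)\,R$.*

(b) *If $4096\le D\le\tau^{-4}$, there is a $D$-dimensional feature map with $\|\phi(x)\|=1$ for which $R\le5\tau^2$ and $\mathcal E(I)\ge\tau^2\sqrt D/20$.*

In this example the features lie close to a line, and projecting onto that line would repair the estimator. One might hope that some compression always does so. The next result shows that compression lowers the exponent from $1/2$ to $1/3$, and no further.

**Proposition 4.2.**

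(a) *For every $\phi$, some orthogonal projection $A$ satisfies $\mathcal E(A)\le C D^{1/3}\log^{4/3}(2m)\,R$.*

(b) *If $\tau\le1/16$, there is a feature map with $\|\phi(x)\|=1$ and $D=\lceil10^4\tau^{-3}\rceil+1$ such that*
$$R\le C\tau\sqrt{\log D},\qquad\text{but}\qquad \mathcal E(A)\ge\tfrac1{10}\quad\text{for every admissible }A.$$
*The lower bound also holds for a random admissible $A$ drawn independently of the data. If $\operatorname{rank}A\ge700\,\tau^{-2}$, it holds for every rule for choosing among the minimizers.*

The ratio in (b) is at least of order $D^{1/3}/\sqrt{\log D}$. The example puts a compression in a dilemma. If it keeps few directions, a wrong distribution has exactly the same compressed embedding as the data. If it keeps many, a wrong distribution fits the noise better than any distribution that uses the true record.

Early stopping avoids both problems.

**Proposition 4.3.** *For every $\phi$, every initialization $Q_0$ and every dataset $\mathcal D$, the iterate of (1) at step $n=\lceil\tau^{-2}\rceil$ satisfies*
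$$\mathbb E\operatorname{MMD}^2(\mathcal D,Q_n)\le C\inf_Q\Big\{\operatorname{MMD}^2(\mathcal D,Q)+\tau^2\operatorname{KL}(Q\|Q_0)\Big\}+C\log^{5/2}(2m)\,R .$$
*For $Q_0=Q^\circ$,*
$$\max_{\mathcal D}\ \mathbb E\operatorname{MMD}^2(\mathcal D,Q_n)\le C\log^{5/2}(2m)\,R .$$

The factor depends on neither $D$ nor $|\mathcal X|$. The same $Q^\circ$ works for all $m$ and all $\sigma\ge1$, and the algorithm does not need to know $R$. The first inequality also says what is required of a public initialization: some distribution close to the data in MMD should have KL divergence at most about $R/\tau^2$ from it.

The proof has three parts.

1. A small minimax risk forces $K$ to have a small net.
2. Repeated averaging and rounding to that net shows that a distribution can correlate strongly with the noise only if it is far from the data in MMD or far from $Q_0$ in KL divergence.
3. Neither distance can become large within $n$ steps.

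Finally, the example of Proposition 4.2 exhibits overfitting along a single training run. It also shows that the KL term above cannot be dropped.

**Proposition 4.4.** *Take the feature map of Proposition 4.2(b).*

(a) *From $Q^\circ$, every dataset has $\mathbb E\operatorname{MMD}^2(\mathcal D,Q_n)\le C\tau\log^3(2m)$, but some dataset has $\lim_{k\to\infty}\mathbb E\operatorname{MMD}^2(\mathcal D,Q_k)\ge1/10$.*

(b) *From the uniform distribution on $\mathcal X$, there is a dataset for which, with probability at least $0.9$, $\operatorname{MMD}^2(\mathcal D,Q_k)\ge1/16$ for all $k$ simultaneously.*

## 5 RELATED WORK

Training on a privatized mean embedding was developed in DP-MERF (Harder et al., 2021) and DP-MEPF (Harder et al., 2023). Ding et al. (2026) prove lower bounds for private synthetic data in MMD, including for Matérn kernels. Those bounds concern the choice of mechanism, whereas we study how to use a given release.

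With a fully expressive generator, exact minimization is the projection mechanism of Nikolov et al. (2013). Nikolov (2023) combines it with random compression. Błasiok et al. (2019) observe that projection can be suboptimal, propose projecting onto the hull of a net instead, and prove instance optimality at constant accuracy. Our multiscale initialization builds on their use of nets, and Remark A.6 gives a new guarantee for their method. Multiplicative weights was used for synthetic data by Hardt et al. (2012), and with a public initialization by Liu et al. (2021). Those algorithms make fresh private measurements as they run.

In statistics, our setting is a Gaussian sequence model. For convex constraints its minimax rate is characterized by local entropy (Yang and Barron, 1999; Neykov, 2023), and is attained by estimators built from packings. Least squares can be suboptimal (Zhang, 2013; Chatterjee, 2014; Prasadan and Neykov, 2024). Proposition 4.1 is a version of these results for normalized features and finite datasets. We know of no earlier result that determines the loss after the best linear compression.

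Early stopping is minimax optimal for many kernel classes (Raskutti et al., 2014), and Boncoraglio and Zdeborová (2026) describe when it helps kernel gradient flow under label noise. The closest work on general constraint sets is by Vaškevičius et al. (2020) and Wegel et al. (2025). They extend offset-complexity and local-width bounds for least squares to early-stopped mirror descent, and Wegel et al. give sufficient conditions for minimax optimality. Proposition 4.3 needs no condition on the shape of $K$. Its term $\tau^2\operatorname{KL}$ is familiar from exponential weighting (Dalalyan and Tsybakov, 2008), where the comparison is with the average loss of individual candidates. Here the comparison is with the loss of their mixture.

Two ingredients have earlier sources. Without its KL term, Lemma A.5 is a form of the "geometric lemma" of Milman and Szarek (2000, 2001) on the local width of convex hulls, which they established up to logarithmic factors. We give a direct proof, based on Maurey's averaging argument, of the penalized form that we need. Lemma A.2 uses the standard partial-colouring and halving arguments of discrepancy theory (Lovász et al., 1986), which were connected to privacy by Muthukrishnan and Nikolov (2012).

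## 6 DISCUSSION

For a fully expressive generator, linear compression can leave a polynomial gap to the best use of a noisy embedding. Early stopping from a suitable initialization leaves at most a polylogarithmic one.

These results have limits. The benchmark is the best use of the given release, not the best private mechanism, and the error is MMD rather than FID. Iteration (1) is not a neural generator trained with Adam, and a direct implementation takes time proportional to $|\mathcal X|$. Our examples use signed features. The pruning bound does not cover nonlinear operations such as renormalizing each record after pruning. For low-rank compressions, it also does not exclude a regularizing choice among tied minimizers.

We do not know whether the logarithmic factor in Proposition 4.3 can be removed. It would also be useful to know which neural parameterizations share the implicit regularization of (1).

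---

# Supplementary Material

## A Proofs

Write $L=\log(2m)$ and $K_m=\{\mu(\mathcal D):\mathcal D\in\mathcal X^m\}$. Let $B(v,s)$ be the closed ball of radius $s$ about $v$, and $\Phi$ the standard normal distribution function. Since $\sigma\ge1$, we have $\tau\ge2/m$. We use the fact that $M$ centred Gaussian variables $g_i$ of variance at most one satisfy $\mathbb E\max_i g_i^2\lesssim1+\log M$.

### A.1 From the minimax risk to a net

**Lemma A.1.** *If $\operatorname{diam}K\le2\tau$, then $R\ge(\operatorname{diam}K)^2/26$. Otherwise $R\ge\tau^2/26$.*

*Proof.* Suppose two points of $K_m$ are at distance $d\le2\tau$. Any test between them errs with average probability at least $\Phi(-1)$, so $R\ge(d/2)^2\Phi(-1)\ge d^2/26$.

Take two records whose features realize the diameter. Datasets made of these two records give points of $K_m$ along the segment between them, with spacing at most $2/m\le\tau$. In the first case use the endpoints. In the second case use two points at distance in $[\tau,2\tau]$. ∎

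If $\operatorname{diam}K\le2\tau$, every distribution has squared MMD at most $26R$, and the upper bounds in Propositions 4.1–4.3 are immediate. In Appendices A.1–A.5 we therefore assume $\operatorname{diam}K>2\tau$. Then $\tau<1$ and $R\ge\tau^2/26$.

The benchmark involves only datasets, while training ranges over all of $K$. The next lemma connects the two.

**Lemma A.2.** *Every point of $K$ is within $C\sqrt{RL}$ of $K_m$.*

*Proof.* Take $p\le m$ pairs of records $(a_i,b_i)$, and put $v_i=\phi(a_i)-\phi(b_i)$. We first find signs $s_i\in\{\pm1\}$ with
$$\Big\|\sum_i s_iv_i\Big\|^2\lesssim m^2RL. \tag{2}$$

For $s\in\{\pm1\}^p$, let $\mathcal D_s$ contain $a_i$ when $s_i=1$ and $b_i$ otherwise, with its other $m-p$ records fixed. Draw $s$ uniformly, release $y$ from $\mathcal D_s$, and draw $s'$ from the posterior of $s$ given $y$. Put $\chi=(s-s')/2\in\{0,\pm1\}^p$.

The expected squared distance between two posterior draws is twice the Bayes risk, and the Bayes risk is at most $R$. Hence
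$$\mathbb E\Big\|\sum_i\chi_iv_i\Big\|^2\le2m^2R.$$
Flipping $s_i$ moves the mean of $y$ by at most $2/m\le\tau$. So any guess of $s_i$ errs with probability at least $\Phi(-1/2)>0.3$, even given the other signs. In particular $\Pr(\chi_i\ne0)>0.3$.

It follows that $\chi$ has at least $p/10$ nonzero entries with probability more than $1/5$. By Markov's inequality, some such $\chi$ also has $\|\sum_i\chi_iv_i\|^2\le10m^2R$.

Fix the signs given by $\chi$ and repeat on the remaining pairs. All pairs are signed after $O(L)$ rounds. In each round, replace $\chi$ by $-\chi$ if necessary, so that its sum has nonpositive inner product with the running total. The squared norm of the total is then at most the sum of the squared norms, which proves (2).

Now take a dataset of $2^{j+1}m$ records, and divide it into $2^j$ blocks of $m$ pairs. Apply (2) in each block, orienting the blocks in the same manner. Keeping the record selected from each pair halves the dataset, and moves its embedding by at most
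$$\frac{C\,2^{j/2}m\sqrt{RL}}{2^{j+1}m}\lesssim2^{-j/2}\sqrt{RL}.$$
These displacements are summable over $j\ge0$. Embeddings of datasets of the sizes $2^jm$ are dense in $K$, and $K_m$ is closed, so the claim follows. ∎

Set
$$\varepsilon^2=C_0RL,\qquad h=\varepsilon^2/\tau^2,\qquad H=27h\lceil\log_2(2m)\rceil .$$
We choose the absolute constant $C_0$ so large that $\varepsilon\ge\tau$, that $R\le\varepsilon^2/64$, and that the distance in Lemma A.2 is at most $\varepsilon/4$. Then $h\ge1$ and $\tau^2H\lesssim\varepsilon^2L$.

**Lemma A.3.** *For $v\in K$ and an integer $j\ge0$, the set $K\cap B(v,2^j\varepsilon)$ is covered by at most $e^{27hj}$ balls of radius $\varepsilon$ with centres in $K$. In particular, $K$ has an $\varepsilon$-net $T\subset K$ with $|T|\le e^H$.*

*Proof.* Suppose $M\ge2$ points of $K\cap B(v,2\varepsilon)$ have pairwise distances greater than $\varepsilon$. Round them to $K_m$. The rounded points have pairwise distances in $(\varepsilon/2,5\varepsilon]$.

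An estimator with risk at most $2R$ identifies which of them generated $y$ with error probability at most $2R/(\varepsilon/4)^2\le1/2$. The KL divergences between the corresponding releases are at most $25h/2$. Fano's inequality gives $\log M\le25h+2\log2\le27h$.

For $\lambda\ge1$, contracting towards $v$ by the factor $1/\lambda$ maps $K$ into itself. So the same bound holds for $\lambda\varepsilon$-separated subsets of $K\cap B(v,2\lambda\varepsilon)$. A maximal such subset is a cover of radius $\lambda\varepsilon$. Applying this $j$ times proves the first claim. For the second, use $\operatorname{diam}K\le2\le m\varepsilon$. ∎

### A.2 A deterministic bound on the iterates

Write $\mu_k=\mu(Q_k)$ and $\ell(v)=\frac12\|y-v\|^2$.

**Lemma A.4.** *Fix $Q^*$ with $\kappa=\operatorname{KL}(Q^*\|Q_0)<\infty$, and put $\mu^*=\mu(Q^*)$. Suppose $W\ge0$ is such that every $Q$ satisfies*
$$\langle y-\mu^*,\mu(Q)-\mu^*\rangle\le\frac{\|\mu(Q)-\mu^*\|^2}{10}+\frac{\operatorname{KL}(Q\|Q_0)}{10n}+W. \tag{3}$$
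*Then $\|\mu_n-\mu^*\|^2\le4(\kappa/n+W)$.*

*Proof.* We start with the usual one-step analysis of mirror descent (Beck and Teboulle, 2003). For any $Q$ supported within the support of $Q_0$, the update (1) gives
$$
\begin{aligned}
&\operatorname{KL}(Q\|Q_k)-\operatorname{KL}(Q\|Q_{k+1})-\operatorname{KL}(Q_{k+1}\|Q_k)=\langle y-\mu_k,\mu(Q)-\mu_{k+1}\rangle\\
&\qquad=\ell(\mu_{k+1})-\ell(\mu(Q))+\tfrac12\|\mu(Q)-\mu_k\|^2-\tfrac12\|\mu_{k+1}-\mu_k\|^2 .
\end{aligned}
$$
Pinsker's inequality and $\|\phi\|\le1$ give $\operatorname{KL}(Q_{k+1}\|Q_k)\ge\frac12\|\mu_{k+1}-\mu_k\|^2$. Therefore
$$\ell(\mu_{k+1})-\ell(\mu(Q))+\tfrac12\|\mu(Q)-\mu_k\|^2\le\operatorname{KL}(Q\|Q_k)-\operatorname{KL}(Q\|Q_{k+1}).$$
Taking $Q=Q_k$ shows that $\ell(\mu_k)$ is nonincreasing. Now take $Q=Q^*$, write $a_j=\|\mu_j-\mu^*\|$, and sum:
$$\sum_{j=1}^k\big[\ell(\mu_j)-\ell(\mu^*)\big]+\frac12\sum_{j=0}^{k-1}a_j^2\le\kappa,
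\qquad\text{so}\qquad \ell(\mu_k)-\ell(\mu^*)\le\frac\kappa k. \tag{4}$$

Define
$$U=W+\max_{1\le k\le n}\frac{\operatorname{KL}(Q_k\|Q_0)}{10n},\qquad Z_j=\langle y-\mu^*,\mu_j-\mu^*\rangle .$$
For $1\le j\le n$, assumption (3) gives $Z_j\le a_j^2/10+U$. Hence
$$\ell(\mu_j)-\ell(\mu^*)=\tfrac12a_j^2-Z_j\ge\tfrac25a_j^2-U.$$
Substituting in (4), we obtain for $1\le k\le n$
$$ka_k^2\le\tfrac52(\kappa+kU),\qquad \sum_{j<k}a_j^2\le2(\kappa+kU). \tag{5}$$

It remains to bound $U$. We have $Q_k\propto Q_0\,e^{\langle\theta_k,\phi\rangle}$ with $\theta_k=\sum_{j<k}(y-\mu_j)$. Thus
$$
\begin{aligned}
\operatorname{KL}(Q_k\|Q_0)&=\kappa-\operatorname{KL}(Q^*\|Q_k)+\langle\theta_k,\mu_k-\mu^*\rangle\\
&\le\kappa+kZ_k+\sum_{j<k}a_ja_k\\
&\le\kappa+kU+\tfrac35ka_k^2+\tfrac12\sum_{j<k}a_j^2\ \le\ \tfrac72(\kappa+kU),
\end{aligned}
$$
where the last step uses (5). It follows that $U\le W+0.35(\kappa/n+U)$, and so $\kappa/n+U\le(\kappa/n+W)/0.65$. Applying (5) with $k=n$ completes the proof. ∎

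Inequality (4) does not use assumption (3), and holds for all $k\ge1$. Since $Q^\circ$ gives positive mass to every vector in $\phi(\mathcal X)$, we may apply it with $Q_0=Q^\circ$ and $Q^*$ an exact minimizer. Then $\ell(\mu_k)\to\min_K\ell$, so $\mu_k$ converges to the projection of $y$ onto $K$.

### A.3 Correlation with the noise

**Lemma A.5.** *Fix $\mathcal D$, $Q_0$ and $\mu^*\in K$, and put $b=\|\mu^*-\mu(\mathcal D)\|$. There is a random variable $W\ge0$ such that (3) holds simultaneously for all $Q$, and*
$$\mathbb EW\lesssim b^2+\varepsilon^2L^{3/2}.$$

*Proof.* Let $T$ be the net of Lemma A.3, and let $\pi:K\to T$ be a nearest-point map. Define
$$e(x)=\phi(x)-\pi(\phi(x)),\qquad \Delta=\Big\{\pi\Big(\frac{t+t'}2\Big)-\frac{t+t'}2:\ t,t'\in T\Big\}.$$
All these vectors have norm at most $\varepsilon$, and $|\Delta|\le e^{2H}$. Set
$$\Gamma_1=\max_{t\in T\setminus\{\mu^*\}}\frac{|\langle G,t-\mu^*\rangle|}{\|t-\mu^*\|},\qquad \Gamma_2=\max_{\delta\in\Delta}\frac{|\langle G,\delta\rangle|}{\varepsilon},$$
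with an empty maximum equal to zero. Then $\mathbb E\Gamma_1^2,\ \mathbb E\Gamma_2^2\lesssim H$.

*Averaging and rounding.* Fix $G$ and any distribution $Q$. Expectations in this step are over auxiliary randomness only. Let $Y_0=\pi(\phi(x))$ with $x\sim Q$. Define recursively
$$Y_{j+1}=\pi\Big(\frac{Y_j+Y_j'}2\Big)=\frac{Y_j+Y_j'}2+\delta_{j+1},$$
where $Y_j'$ is an independent copy of $Y_j$. Every $Y_j$ lies in $T$ and every $\delta_j$ lies in $\Delta$. Neither set depends on $j$ or on $Q$.

Let $s_j^2=\mathbb E\|Y_j-\mathbb EY_j\|^2$. Then $s_0\le1$ and $s_{j+1}\le s_j/\sqrt2+\varepsilon$. For $J=\lceil2\log_2m\rceil$, this gives
$$s_J\le\frac1m+\frac{\varepsilon}{1-2^{-1/2}}\le5\varepsilon.$$
Averaging preserves the mean, so
$$\mu(Q)-\mu^*=\mathbb E[Y_J-\mu^*]-\sum_{j=1}^J\mathbb E\delta_j+\mathbb E_Q\,e(x).$$
In particular $\|\mathbb EY_J-\mu(Q)\|\le(J+1)\varepsilon$. Writing $a=\|\mu(Q)-\mu^*\|$, we get $\mathbb E\|Y_J-\mu^*\|\le a+(J+6)\varepsilon$. Taking the inner product of the last display with $G$ yields
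$$\langle G,\mu(Q)-\mu^*\rangle\le\Gamma_1a+(J+6)\varepsilon\Gamma_1+J\varepsilon\Gamma_2+\mathbb E_Q\langle G,e(x)\rangle. \tag{6}$$

*The remainder below the scale of the net.* We use the Donsker–Varadhan inequality $\mathbb E_Qf\le\operatorname{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^f$. It gives
$$\tau\,\mathbb E_Q\langle G,e(x)\rangle\le\frac{\operatorname{KL}(Q\|Q_0)}{10n}+\Gamma_3,\qquad
\Gamma_3=\frac1{10n}\log\Big(1+\mathbb E_{Q_0}e^{10n\tau\langle G,e(x)\rangle}\Big)\ge0.$$
Recall that $1\le n\tau^2\le2$ and $\tau\le\varepsilon$. By Jensen's inequality over $G$,
$$\mathbb E\Gamma_3\le\frac{\log2+50n^2\tau^2\varepsilon^2}{10n}\lesssim\varepsilon^2.$$

*Conclusion.* We have $y-\mu^*=(\mu(\mathcal D)-\mu^*)+\tau G$. Combine (6) with $ba\le a^2/20+5b^2$ and $\tau\Gamma_1a\le a^2/20+5\tau^2\Gamma_1^2$. Then (3) holds with
$$W=5b^2+5\tau^2\Gamma_1^2+\tau\varepsilon\big((J+6)\Gamma_1+J\Gamma_2\big)+\Gamma_3,$$
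which does not depend on $Q$. Finally,
$$\mathbb EW\lesssim b^2+\tau^2H+\tau\varepsilon L\sqrt H+\varepsilon^2\lesssim b^2+\varepsilon^2L^{3/2}.\qquad∎$$

### A.4 Quality of the early-stopped generator

*Proof of Proposition 4.3.* Fix any $Q^*$ with $\operatorname{KL}(Q^*\|Q_0)<\infty$, and put $b=\operatorname{MMD}(\mathcal D,Q^*)$. Lemmas A.4 and A.5 give
$$\mathbb E\operatorname{MMD}^2(\mathcal D,Q_n)\le2b^2+8\Big(\frac{\operatorname{KL}(Q^*\|Q_0)}n+\mathbb EW\Big)\lesssim b^2+\tau^2\operatorname{KL}(Q^*\|Q_0)+\varepsilon^2L^{3/2}.$$
Since $\varepsilon^2=C_0RL$, this is the first claim.

Now let $Q_0=Q^\circ$. If $\varepsilon>1$, every squared MMD is at most $4\varepsilon^2$ and we are done. Otherwise let $j=\lfloor\log_2(1/\varepsilon)\rfloor$, so that $2\varepsilon\le2^{1-j}<4\varepsilon$ and $j\le\log_2m$.

Choose one record from each ball of the $\varepsilon$-net that meets $\phi(\mathcal X)$. These records form a $2\varepsilon$-cover of $\phi(\mathcal X)$, so $|\mathcal X_j|\le e^H$. Let $Q^*$ be obtained by moving each record of $\mathcal D$ to a nearest element of $\mathcal X_j$ in feature space. Then
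$$b\le4\varepsilon,\qquad \operatorname{KL}(Q^*\|Q^\circ)\le H+(j+1)\log2\lesssim H.$$
Thus $b^2+\tau^2\operatorname{KL}(Q^*\|Q^\circ)\lesssim\varepsilon^2L$, which proves the second claim. ∎

**Remark A.6.** Let $\hat Q$ exactly minimize the noisy loss among distributions on this $\mathcal X_j$. This is the coarse projection mechanism of Błasiok et al. (2019). With $\mu^*$ as above, the projection inequality gives
$$\|\mu(\hat Q)-\mu^*\|^2\le\langle y-\mu^*,\mu(\hat Q)-\mu^*\rangle.$$
Apply Lemma A.5 with $Q_0=\operatorname{Unif}(\mathcal X_j)$, for which $\operatorname{KL}(\hat Q\|Q_0)\le H$. It shows that $\hat Q$ also has risk $O(L^{5/2}R)$. This method needs the scale $\varepsilon$ as an input, whereas early stopping does not.

### A.5 Upper bounds for exact minimizers

*Proof of Proposition 4.1(a).* Put $\mu=\mu(\mathcal D)$, let $\hat\mu$ be the projection of $y$ onto $K$, and let $\beta=\|\hat\mu-\mu\|$. The projection inequality gives $\beta^2\le\tau\langle G,\hat\mu-\mu\rangle$.

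Fix $s=2^j\varepsilon$. By Lemma A.3,
$$\sup_{v\in K\cap B(\mu,s)}\langle G,v-\mu\rangle\le2s\Gamma+\varepsilon\|G\|,$$
where $\Gamma\ge0$ satisfies $\mathbb E\Gamma^2\lesssim1+hj$. If $\beta>s$, apply this to $v=\mu+(s/\beta)(\hat\mu-\mu)$ to get $\beta\le2\tau\Gamma+\tau\varepsilon\|G\|/s$. Since $\tau^2(1+hj)\lesssim s^2$, it follows that
$$\mathbb E\beta^2\lesssim s^2+\tau^2\varepsilon^2D/s^2 .$$
Take the least $j\ge0$ with $s^2\ge\tau\varepsilon\sqrt D$. This gives
$$\mathcal E(I)\lesssim\varepsilon^2+\tau\varepsilon\sqrt D=\varepsilon^2\big(1+\sqrt{D/h}\big). \tag{7}$$
The claim follows from $h\ge1$. ∎

*Proof of Proposition 4.2(a).* Fix $v_0\in K$ and let $k=\lceil H\rceil$. Choose $v_1,\dots,v_k\in K$ greedily, each as far as possible from the affine hull of its predecessors. Let $r$ be the last of these distances, which is the smallest. Then $K$ lies within $r$ of $v_0+V$, where $V=\operatorname{span}\{v_i-v_0\}$.

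If $r>0$, the simplex with these vertices has $k$-dimensional volume at least $r^k/k!$. It is covered by $e^H$ balls of radius $\varepsilon$, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Taking $k$-th roots gives $r\le e\sqrt{2\pi ek}\,\varepsilon$.

Let $A$ be the orthogonal projection onto $V$, which is admissible. For any $Q\in\mathcal M_A$, the vector $A\mu(Q)$ is the projection of $y_A$ onto $AK$. Its error within $V$ therefore has second moment at most $k\tau^2$. The component of $\mu(Q)-\mu(\mathcal D)$ orthogonal to $V$ has norm at most $2r$. Hence
$$\mathcal E(A)\le k\tau^2+4r^2\lesssim\varepsilon^2hL. \tag{8}$$

If $h\ge D$, then (7) gives $\mathcal E(I)\lesssim\varepsilon^2$. Otherwise, the better of (7) and (8) is at most a constant times
$$\varepsilon^2\min\big\{hL,\sqrt{D/h}\big\}\le\varepsilon^2(hL)^{1/3}(D/h)^{1/3}=C_0D^{1/3}L^{4/3}R.\qquad∎$$

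### A.6 The examples

Both examples use the following test for whether a minimizer can use the true record.

**Lemma A.7.** *Let $\mathcal D$ consist of $m$ copies of $x$, and suppose some $Q\in\mathcal M_A$ has $Q(x)>0$. Then for every $v\in K$, the vector $t=A(v-\phi(x))$ satisfies*
$$\tau\langle G,t\rangle\le\|A(\mu(Q)-\phi(x))\|\,\|t\| .$$

*Proof.* Let $z=y_A-A\mu(Q)$. By first-order optimality, every record in the support of $Q$ maximizes $\langle z,A\phi(\cdot)\rangle$. So $\langle z,t\rangle\le0$. Now use $\tau G=z+A(\mu(Q)-\phi(x))$ and the Cauchy–Schwarz inequality. ∎

In the examples, records are unit vectors and $\phi$ is the identity. For a subspace $E$, let $G_E$ be the component of $G$ in $E$. Let $\mathcal N_E$ be a finite set of unit vectors in $E$ whose convex hull contains the ball of radius $1/2$ in $E$. A $1/2$-net of the unit sphere has this property.

*Proof of Proposition 4.1(b).* Let $E\subset\mathbb R^D$ have dimension $D-2$. Put $r=\tau D^{1/4}/4$, so that $2\tau\le r\le1/4$. Choose $p_0,p_1\in E^\perp$ with
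$$\|p_0\|=1,\qquad\|p_1\|=\sqrt{1-4\tau^2},\qquad\|p_0-p_1\|=r.$$
Let $\mathcal X=\{p_0\}\cup\{p_1+2\tau u:u\in\mathcal N_E\}$. Projecting $y$ onto the segment $[p_0,p_1]$ has risk at most $\tau^2+4\tau^2$, so $R\le5\tau^2$.

Take $m$ copies of $p_0$. The point $v=p_1+\tau G_E/\|G_E\|$ lies in $K$. With probability at least $0.9$, both $\|G_E\|\ge\sqrt D/2$ and $\langle G,p_1-p_0\rangle\ge-3r$. On this event,
$$\tau\langle G,v-p_0\rangle\ge\tau^2\sqrt D/2-3\tau r>2r^2 .$$
Every point of $K$ is within $\sqrt2\,r$ of $p_0$. By Lemma A.7, no minimizer gives mass to $p_0$. Every minimizer therefore has error at least $r$, and $\mathcal E(I)\ge0.9r^2\ge\tau^2\sqrt D/20$. ∎

*Proof of Proposition 4.2(b).* Put $\alpha=\sqrt\tau\le1/4$ and $N=\lceil10^4\tau^{-3}\rceil$, so that
$$\tau\alpha\sqrt N\ge100. \tag{9}$$
In $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$, let $E=\operatorname{span}(e_1,\dots,e_N)$ and
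$$\mathcal X=\{e_1,\dots,e_N\}\ \cup\ \big\{\pm\sqrt{1-4\alpha^2}\,e_0+2\alpha u:\ u\in\mathcal N_E\big\}.$$
Call the records in the second set *decoys*. Averaging the two signs shows that every vector in $E$ of norm at most $\alpha$ is the embedding of a mixture of decoys. Also, for $1\le i\le N$, any $Q$ with $Q(e_i)=0$ has
$$\|\mu(Q)-e_i\|\ge1-\langle\mu(Q),e_i\rangle\ge1-2\alpha\ge1/2. \tag{10}$$

*The minimax risk is small.* Every $\mu\in K$ is within $3\alpha$ of some $\mu_0\in K_0=\operatorname{conv}\{\pm e_0,e_1,\dots,e_N\}$. The projection $p$ of $y$ onto $K_0$ satisfies
$$\|p-\mu_0\|^2\le\langle\mu-\mu_0+\tau G,\,p-\mu_0\rangle\le\tfrac92\alpha^2+\tfrac12\|p-\mu_0\|^2+2\tau\|G\|_\infty .$$
Hence $R\lesssim\alpha^2+\tau\sqrt{\log D}\lesssim\tau\sqrt{\log D}$.

*Choosing the dataset.* Fix an admissible $A$. Its restriction to $E$ has singular values $s_1\ge\dots\ge s_N\ge0$ and an orthonormal basis $v_1,\dots,v_N$ of right singular vectors. For $s_j>0$, let $u_j$ be the corresponding left singular vector. Set
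$$k=\lfloor\alpha^2N/16\rfloor,\qquad w_j=\min(s_j,s_k),\qquad S=\sum_jw_j^2 .$$
Then $k\ge\alpha^2N/32\ge80000$ and $S\ge ks_k^2$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_k)$. We have
$$\sum_{i=1}^N\|\Pi e_i\|^2=k,\qquad\sum_{i=1}^N\|A(e_i-\Pi e_i)\|^2=\sum_{j>k}s_j^2\le S.$$
By Markov's inequality, at least half of the indices $i\in\{1,\dots,N\}$ satisfy both
$$\|\Pi e_i\|\le\alpha/2\qquad\text{and}\qquad\|A(e_i-\Pi e_i)\|\le2\sqrt{S/N}. \tag{11}$$
Fix such an $i$, and let $\mathcal D$ consist of $m$ copies of $e_i$.

*Case 1: $s_k=0$.* Then $Ae_i=A\Pi e_i$. In any minimizer, replace the mass on $e_i$ by a mixture of decoys with embedding $\Pi e_i$. The result is a minimizer with $Q(e_i)=0$.

*Case 2: $s_k>0$.* The sums below run over $j$ with $s_j>0$. Put $g_j=\langle G,u_j\rangle$ and
$$Y=\sum_jw_j^2g_j^2,\qquad u=\frac{\alpha}{4\sqrt S}\sum_j\frac{w_j^2}{s_j}\,g_jv_j .$$
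Then $\mathbb EY=S$ and $\operatorname{Var}Y=2\sum_jw_j^4\le2S^2/k$. By Chebyshev's inequality, (11) and a Gaussian tail bound, with probability at least $0.98$,
$$S/2\le Y\le3S/2\qquad\text{and}\qquad\langle G,A(e_i-\Pi e_i)\rangle\le6\sqrt{S/N}.$$
On this event, using $w_j\le s_j$ and $w_j\le s_k$,
$$\|u\|^2\le\frac{\alpha^2Y}{16S}\le\frac{\alpha^2}4,\qquad
\|Au\|^2\le\frac{\alpha^2s_k^2Y}{16S}\le\frac{3S}N,\qquad
\langle G,Au\rangle=\frac{\alpha Y}{4\sqrt S}\ge\frac{\alpha\sqrt S}8 .$$

The point $v=\Pi e_i+u$ lies in $E$ and has norm at most $\alpha$, so $v\in K$. The vector $t=A(v-e_i)$ satisfies $\|t\|\le4\sqrt{S/N}$. By (9),
$$\tau\langle G,t\rangle\ge\Big(\frac{\tau\alpha\sqrt N}8-6\tau\Big)\sqrt{S/N}>8\sqrt{S/N}\ge2\|t\| .$$
Admissibility gives $\|A(\mu(Q)-e_i)\|\le2$ for every $Q$. By Lemma A.7, every minimizer has $Q(e_i)=0$.

*Conclusion.* Choose $i$ uniformly from $\{1,\dots,N\}$. By (10), the expected squared error of the worst minimizer is at least
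$$\tfrac12\cdot0.98\cdot\tfrac14>\tfrac1{10}.$$
The distribution of $i$ does not depend on $A$, so the bound also holds for random $A$. If $\operatorname{rank}A\ge700\tau^{-2}$, the restriction of $A$ to $E$ has rank at least $k$. Then Case 2 applies, and the bound holds for every choice of minimizer. ∎

*Proof of Proposition 4.4.* (a) The upper bound follows from Propositions 4.2(b) and 4.3, since $\log D\lesssim\log(2m)$. By Appendix A.2, $\mu_k$ converges to the projection of $y$ onto $K$, which is the embedding of every element of $\mathcal M_I$. Bounded convergence and $\mathcal E(I)\ge1/10$ give the lower bound.

(b) Take $m$ copies of $e_1$. With probability at least $0.9$, both $\|G_E\|\ge\sqrt N/2$ and $\langle G,e_1\rangle\le3$. Work on this event.

Some decoy $x$ satisfies $\langle G,x\rangle\ge\alpha\|G_E\|$: choose $u\in\mathcal N_E$ with $\langle G,u\rangle\ge\|G_E\|/2$, and choose the sign of $e_0$ to agree with $\langle G,e_0\rangle$. By (9), at every step $j$,
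$$\langle y-\mu_j,x-e_1\rangle=\tau\langle G,x-e_1\rangle+\langle e_1-\mu_j,x-e_1\rangle\ge50-3\tau-4>0 .$$
So the ratio $Q_k(x)/Q_k(e_1)$ starts at one and never decreases. Thus $Q_k(e_1)\le1/2$ for all $k$. It follows that $\langle\mu_k,e_1\rangle\le1/2+\alpha\le3/4$, and hence $\operatorname{MMD}^2(\mathcal D,Q_k)\ge1/16$. ∎
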